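\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\def\gstp{\textup{\textsc{GSTP}}\xspace}
\def\cgsp{\textup{\textsc{CGSP}}\xspace}
\def\bgsp{\textup{\textsc{BGSP}}\xspace}
\def\pgsp{\textup{\textsc{PGSP}}\xspace}
\def\mogstp{\textup{\textsc{MOGSTP}}\xspace}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\cL{\mathcal{L}}
\def\opt{\mathrm{opt}}

\begin{document}
\title{Approximately Solving Single-Escort Generalized Sliding-Tile Puzzles: Hardness for Labeled Tiles and for Two Colors with Arbitrary Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximately Solving Generalized Sliding-Tile Puzzles}
\institute{}
\maketitle

\begin{abstract}
In the generalized sliding-tile puzzle (\gstp), a straight run of tiles may slide toward an empty cell, or escort, in one time step. Gozon and Yu proved that minimizing the makespan with one escort is NP-hard for two-colored tiles. They left the same question open for uniquely labeled tiles, and they asked how the colored puzzle behaves when the goal is arbitrary rather than sorted. We give an inapproximability result for each question. For labeled tiles, one escort, and the sorted goal, the optimal makespan is NP-hard to approximate within any constant factor. This extends to every fixed dimension $d\ge2$ and, on boards of side $m$, to as many as $m^{1-\varepsilon}$ escorts for fixed $\varepsilon>0$. For two colors and an arbitrary goal on an $m\times m$ board with any fixed number of escorts, the optimal makespan is NP-hard to approximate within $m^{\delta}$, for an absolute constant $\delta>0$.
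\keywords{Multi-Robot Path Planning \and Sliding-Tile Puzzles \and Hardness of Approximation}
\end{abstract}

\section{Introduction}
Sliding-tile puzzles model systems in which objects must be rearranged with very little free space, from dense storage \cite{gue} to movable seats in modular buses \cite{seats}. Two classical motion models for labeled tiles on a grid admit good approximations. When one tile moves at a time, finding a shortest solution is NP-hard \cite{rw,dr}, but there is a constant-factor approximation algorithm \cite{rw}. When all tiles move at once and may follow each other around corners, the makespan can again be approximated within a constant factor \cite{stretch}.

The \emph{generalized sliding-tile puzzle} (\gstp) of Gozon and Yu \cite{gy1} lies between these models. Tiles move in parallel, but the \emph{corner following constraint} (CFC) lets them follow each other only along straight lines. Makespan-optimal \gstp is NP-hard when the number of empty cells, or \emph{escorts}, grows polynomially with the board, and random instances can be solved within a constant factor of optimal \cite{gy1}. The same authors then studied the \emph{colored} puzzle (\cgsp), in which tiles of one color are interchangeable, and its \emph{binary} (\bgsp) and \emph{partially-colored} (\pgsp) cases \cite{gy2}. They proved that makespan-optimal \bgsp is NP-hard with a single escort. For random starts and sorted goals, they gave makespan bounds that agree up to a logarithmic factor.

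We take up two questions from \cite{gy2}. The first is whether \gstp itself is NP-hard with one escort, or with a constant number of them. With one escort, this is the $(m^2-1)$-puzzle in which pushing several tiles of a line counts as one move. The second concerns colored puzzles with arbitrary goals, whose complexity was expected there to be very different.

We settle the first question and give a strong lower bound for the second (Tab.~\ref{tab:results}). Unless $\mathrm P=\mathrm{NP}$, single-escort \gstp has no polynomial-time constant-factor approximation, in contrast with both classical models. Under the same assumption, single-escort \bgsp with arbitrary goals has no polynomial-time $m^\delta$-approximation on $m\times m$ boards. Thus the guarantees of \cite{gy1,gy2} for random instances cannot be extended to all start and goal configurations. The second result is optimal up to the value of $\delta$, since feasible single-escort instances can be solved in $O(m^2)$ steps \cite{gy1}.

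\begin{table}[h!]
\caption{Factors within which the optimal makespan is NP-hard to approximate. The board has side $m$ and fixed dimension $d$, and there are $p$ escorts.}
\label{tab:results}
\centering
\begin{tabular}{l|c|c|c}
Puzzle & Escorts & Known for exact solutions & This work\\ \hline
\gstp, sorted goal, $d\ge2$ & fixed $p\ge1$ & open \cite{gy2} & any constant\\
\gstp, sorted goal, $d\ge2$ & $p\le m^{1-\varepsilon}$ & NP-hard, $p=m^{\Theta(1)}$ \cite{gy1} & any constant\\
\bgsp, arbitrary goal, $d=2$ & fixed $p\ge1$ & NP-hard \cite{gy2} & $m^{\delta}$
\end{tabular}
\end{table}

\textbf{Note}: the polynomial factor requires arbitrary goals. We make no claim about approximating \bgsp with a sorted goal. All reductions are deterministic.

Both reductions exploit the fact that one slide can do useful work in many places along a line. In the labeled case, the main difficulty is to show that every short plan, however its moves are interleaved, shares this work in the intended way (Lemma~\ref{l:reverse}). Several other ingredients are borrowed. Batching commutators over sets of rows and columns comes from work on the Rubik's Cube \cite{rubik}, and computing a conjunction by a commutator is due to Barrington \cite{barrington}. Lemma~\ref{l:cover} uses the partition systems of Lund and Yannakakis \cite{ly}. Lemma~\ref{l:sis} belongs to the line of work on the closest vector problem \cite{abss,dkrs}, and its encoding by Reed--Solomon power sums follows OpenAI's polynomial-factor hardness proof for that problem \cite{openai}. We claim no novelty for that lemma, but prove the form we need in full.

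\section{Preliminaries}
\subsection{Generalized Sliding-Tile Puzzles}
The board has cells $(i,j)$ with $0\le i,j<m$, where $i$ is the column and $j$ the row. There are $p\ge1$ escorts, and every other cell holds a tile. In a time step, each tile stays or moves to an adjacent cell, subject to three rules:
\begin{itemize}
\item[\textbullet] no two tiles end in the same cell,
\item[\textbullet] no two tiles exchange cells, and
\item[\textbullet] (CFC) if a tile enters a cell that another is leaving, their directions are not perpendicular.
\end{itemize}
The \emph{makespan} of a plan is its number of steps. In \gstp, tiles have distinct labels, and the \emph{sorted} goal lists them in row-major order with the escorts last. In \bgsp with \emph{arbitrary goals}, tiles are black or white, and the input prescribes the final color of each occupied cell. The definitions carry over to $d$-dimensional boards. The decision version of makespan-optimal \gstp is:

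\vspace{2mm}
\noindent\mogstp\\
INSTANCE: A \gstp instance and a positive integer $K$.\\
QUESTION: Does some plan reach the goal within $K$ steps?
\vspace{2mm}

A minimization problem is \emph{NP-hard to approximate within $\Lambda$} if, given a feasible instance and a number $K$, it is NP-hard to distinguish an optimum of at most $K$ from one exceeding $\Lambda K$. We write $[n]=\{1,\dots,n\}$.

\begin{remark}\label{r:jumps}
As in \cite{gy1,gy2}, we describe plans by \emph{jumps}. An escort jumps from one end of a straight segment to the other, and the tiles filling the rest of the segment slide one cell in the opposite direction. The rules force a tile that is being followed to move in the direction of its follower. Hence a step consists of at most $p$ jumps on disjoint segments, and a plan of makespan $T$ yields a sequence of at most $pT$ jumps. Every step can be reversed.
\end{remark}

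\subsection{Two Auxiliary Problems}
The reduction to \gstp starts from a case of the coverage problem for multi-interface networks \cite{kkn,sr}, which we call \emph{interface cover}. An instance is a bipartite graph $\Gamma$ with sides $U,V$, maximum degree at most $\Delta$, and no isolated vertices, together with a nonempty list $L_v\subseteq[\sigma]$ for each $v\in V$. A \emph{cover} gives each vertex $g$ a set $C_g\subseteq[\sigma]$ of \emph{interfaces} such that $C_u\cap C_v\cap L_v\ne\emptyset$ for every edge $uv$. Its cost is $\sum_g|C_g|$, and $\opt$ is the minimum cost. Since no $C_g$ can be empty,
\begin{equation}\label{e:edges}
|E(\Gamma)|\le\Delta\cdot\opt .
\end{equation}

\begin{lemma}\label{l:cover}
For every constant $\Lambda$ there are constants $\Delta,\sigma$ for which interface cover is NP-hard to approximate within $\Lambda$.
\end{lemma}

The reduction to \bgsp starts from short integer solutions of linear systems.

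\begin{lemma}\label{l:sis}
Given a \textup{3SAT} instance with $n$ variables and $n$ clauses, one can construct in polynomial time a $0/1$ matrix $A$, a $0/1$ vector $b$, and a positive integer $K\le n^{O(1)}$ with the following properties. If the instance is satisfiable, then $Ax=b$ has an integer solution with $\|x\|_1\le K$. Otherwise, it has no integer solution with $\|x\|_1\le nK$.
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Hardness of Approximating \gstp}
We turn an interface cover instance into a puzzle whose optimal makespan is proportional to $\opt$. The constant factor lost in doing so must not depend on $\Delta$ or $\sigma$, because these grow with $\Lambda$.

\subsection{Constructing Single-Escort \gstp from Interface Cover}\label{s:construct}
Let $q=\max(|U|+|V|,q_0)$, where $q_0$ is a sufficiently large constant depending on $\Delta$ and $\sigma$. Define
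\[
t=2\Delta^2,\qquad B=4t+10,\qquad
\Omega=\Z_q\times\Z_q^{[\Delta]\times[\sigma]},\qquad N=\Delta|\Omega|.
\]
An element $x\in\Omega$ has coordinates $x_0$ and $x_{s,w}$, for $s\in[\Delta]$ and $w\in[\sigma]$. For $v\in V$ and $s\in[\Delta]$, define the subgroups
\begin{align*}
G_v&=\{z\in\Omega: z_{s',w}=z_{s',w'}\text{ for all }s'\in[\Delta]\text{ and }w,w'\in L_v\},\\
G_{v,s}&=\{z\in G_v: z_{s,w}=0\text{ for all }w\in L_v\}.
\end{align*}
Given that $x-y\in G_v$, we can test whether $x-y\in G_{v,s}$ by comparing $x_{s,w}$ with $y_{s,w}$ for \emph{any} $w\in L_v$. This choice of $w$ will represent the choice of an interface.

The board has side $m_0=B(\max(|U|,|V|)\,|\Omega|+2)$, with the escort at $(0,0)$. After a margin of $B$ rows, we allot a \emph{row band} of $B$ consecutive rows to each $(u,x)\in U\times\Omega$. Bands with the same $(u,x_0)$ are placed consecutively and form a \emph{block}. We allot \emph{column bands} and their blocks to the pairs $(v,y)\in V\times\Omega$ in the same way. A row band and a column band meet in a $B\times B$ \emph{crossing}. The \emph{value} of the crossing of $(u,x)$ and $(v,y)$ is
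\[
M=|\{s\in[\Delta]:x-y\in G_{v,s}\}|\bmod 3
\]
if $uv$ is an edge, and $M=0$ otherwise.

Each row band has a \emph{loop} of six jumps. If $j$ is the row at offset $B/2$ in the band, the escort visits
\[
(0,0),\ (0,j),\ (m_0-1,j),\ (m_0-1,j+3),\ (0,j+3),\ (0,j),\ (0,0).
\]
The last jump undoes the first. The net effect is a cyclic shift $r$ of the cells on the boundary of the rectangle other than $(0,j)$. Each column band has the transposed loop, with effect $c$. The permutations $r$ and $c$ move exactly four common cells, the \emph{centers} of the crossing. For a center $P$, the cells
\[
P,\quad rP,\quad cP,\quad r^{-1}P,\quad c^{-1}P
\]
are $P$ and its four neighbors. Number them $1,\dots,5$ in this order. The four resulting five-cell sets are disjoint. To \emph{apply} an element of the alternating group $A_5$ at a crossing is to permute each of the four sets by it.

Let $\pi=(1\,2\,3)$. The goal is obtained from the start by applying $\pi^M$ at every crossing, where $M$ is the value of that crossing. We label the tiles so that this goal is sorted, reading the board from the corner opposite the escort. As $\Delta$ and $\sigma$ are constants, the construction takes polynomial time.

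The tile starting at offset $(B/2,B/2)$ of a crossing is its \emph{marked tile}. The displacement required of this tile determines $M$.

\subsection{Properties of the Constructed \gstp Instance}
A commutator of loops acts at many crossings at once. This gives the following (see the Appendix for the calculation).

\begin{lemma}\label{l:batch}
Let $\mathcal R$ be a set of row bands and $\mathcal C$ a set of column bands. Any element of $A_5$ can be applied at all crossings in $\mathcal R\times\mathcal C$, with no other net effect, in $O(|\mathcal R|+|\mathcal C|)$ jumps. The implied constant is absolute.
\end{lemma}

We use it to turn a cover into a plan.

\begin{lemma}\label{l:forward}
The constructed instance can be solved in at most $c_0N\cdot\opt$ jumps, for an absolute constant $c_0$.
\end{lemma}
\begin{proof}
Take an optimal cover and assign to each edge $uv$ an interface in $C_u\cap C_v\cap L_v$. Let $\rho=(2\,3)(4\,5)$, so that $\rho\pi\rho=\pi^{-1}$. For each $w\in[\sigma]$, Lemma~\ref{l:batch} provides two plans.

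The plan $W_w$ runs through all $s\in[\Delta]$ and $a\in\Z_q$. It applies $\pi$ at all crossings between bands $(g,x)$ that satisfy $w\in C_g$ and $x_{s,w}=a$. This takes $O(N\cdot|\{g:w\in C_g\}|)$ jumps.

The plan $P_w$ runs through all edges $uv$ assigned $w$ and all cosets of $G_v$. It applies $\rho$ at the crossings of $(u,x)$ and $(v,y)$ with $x$ and $y$ in that coset. This takes $O(|\Omega|)$ jumps per edge.

The product $W_w^{-1}P_wW_wP_w$ acts trivially wherever $P_w$ does. At any other crossing, $x-y\in G_v$ and $w\in C_u\cap C_v\cap L_v$. There $W_w$ applies $\pi^M$, and the product applies $\pi^{-M}\rho\pi^M\rho=\pi^{-2M}=\pi^M$. Every crossing of nonzero value is handled by exactly one $w$. The total number of jumps is $O(N\cdot\opt+|\Omega||E(\Gamma)|)$, which is $O(N\cdot\opt)$ by \eqref{e:edges}.
\qed
\end{proof}

For the reverse direction, we allow the instance to lie in a plane of a larger board, of any dimension and with any number of escorts. A horizontal jump in this plane \emph{belongs} to the row band containing its row, if there is one, and likewise for vertical jumps and column bands. A jump perpendicular to the plane that meets a crossing belongs to the row band of that crossing. We regard the cell where it meets the plane as both of its ends. No other jump touches a crossing.

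\begin{lemma}\label{l:reverse}
If a sequence of jumps brings every marked tile to its goal, then at least $\frac12N\cdot\opt$ of the jumps belong to bands.
\end{lemma}

The full proof is in the Appendix, and we outline it here. In a typical crossing, the fate of the marked tile depends only on the jumps of its two bands and on how they interleave. To distinguish $x-y\in G_{v,s}$ from $x-y\in G_v\setminus G_{v,s}$, a jump of one band must be close in time to a jump of the other. We label each jump with a single pair $(s,w)$, determined by which related bands are active around the same time. Two such close jumps almost always receive the same label, with $w\in L_v$. The labels then yield a cover.

\subsection{Concluding Hardness}
With one escort, the makespan is the number of jumps. By Lemmas~\ref{l:forward} and~\ref{l:reverse}, its optimum lies between $\frac12N\cdot\opt$ and $c_0N\cdot\opt$. Applying Lemma~\ref{l:cover} with factor $2c_0\Lambda$, we obtain:

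\begin{theorem}\label{t:single}
For every constant $\Lambda$, the optimal makespan of single-escort \gstp with the sorted goal is NP-hard to approximate within $\Lambda$. This holds even when every tile starts within distance two of its goal.
\end{theorem}

Every jump can be split into single-tile moves, and solvable pebble motion instances have solutions of polynomial length \cite{kms}. So \mogstp is in NP, which answers the first question.

\begin{corollary}
Single-escort \mogstp is NP-complete.
\end{corollary}

Since \gstp is the case of \pgsp and \cgsp in which all colors are distinct, Theorem~\ref{t:single} also holds for those puzzles with sorted goals when the number of colors is part of the input. Taking disjoint copies extends it to more escorts.

\begin{theorem}\label{t:multi}
Fix $d\ge2$, $0<\varepsilon<1$, and a polynomial-time computable integer function $p$ with $1\le p(m)\le m^{1-\varepsilon}$ for all large $m$. On $d$-dimensional boards of side $m$ with $p(m)$ escorts, the optimal makespan of \gstp with the sorted goal is NP-hard to approximate within any constant.
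\end{theorem}
\begin{proof}
Let $m=m_0^{\lceil1/\varepsilon\rceil}$ and $p=p(m)$, so that $pm_0\le m$. In a boundary plane, place $p$ copies of the instance with their escorts at $(jm_0,jm_0)$, for $0\le j<p$. Fill all other cells with tiles. The goal results from solving every copy and taking two more steps, in which escort $j$ jumps to $(j,jm_0)$ and then to $(j,0)$. Label the tiles so that this goal is sorted.

Solving the copies in parallel takes at most $c_0N\cdot\opt+2$ steps. Conversely, take a plan of makespan $T$ and append the reverse of the two extra steps. The result solves every copy with at most $p(T+2)$ jumps. No jump belongs to bands of two copies, so Lemma~\ref{l:reverse} gives $T+2\ge\frac12N\cdot\opt$. The optimal makespan is thus within an absolute constant factor of $N\cdot\opt$, and Lemma~\ref{l:cover} applies.
\qed
\end{proof}

\section{Hardness of Approximating \bgsp with Arbitrary Goals}
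Interchangeable tiles permit a much larger gap. Sliding a long black run by one cell has the same visible effect as carrying a black tile from one end of the run to the other. We use such runs to draw a system of linear equations on the board.

\subsection{Constructing \bgsp from a Linear System}
Take $A,b,K,n$ from Lemma~\ref{l:sis}, and let $f$ be the number of unknowns. Write out the list of equations $2nK+1$ times, and number the resulting equations $1,\dots,e$. Set $A_{j,i}=0$ and $b_j=0$ for $j\in\{0,e+1\}$. Define
\[
h=f+2K+2,\qquad R=(e+1)h,\qquad T=nKR.
\]

From left to right, the board has \emph{strips} $0,\dots,e+1$, each $2(T+1)^2$ columns wide. Between strips $j$ and $j+1$ is a single column, \emph{junction} $j$. From bottom to top, it has $R$ identical \emph{floors} of $h$ rows each, with $2T$ white rows below, between, and above them.

In each floor, row $i\in[f]$ is black throughout strip $j$ if $A_{j,i}=1$. Each junction holds a \emph{stack} of consecutive black tiles starting at the lowest row of the floor. All other tiles are white, and we pad the board to a square with white tiles.

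In the start configuration, every stack has height $K+1$. The goal is the same, except that the stacks of junction $j$ have height $K+1+b_j-b_{j+1}$. In both configurations, one escort is at $(0,0)$ and the others are at $(1,1),\dots,(p-1,1)$. These cells lie in strip $0$ once $n$ is large.

The board has side $m\le n^{O(1)}$. The color counts of the start and goal agree, and interchangeable tiles remove the parity obstruction, so the instance is feasible \cite{wilson,kms}.

\subsection{Properties of the Constructed \bgsp Instance}
\begin{lemma}\label{l:bforward}
If $Ax=b$ has an integer solution with $\|x\|_1\le K$, then the instance can be solved in $12KR$ jumps.
\end{lemma}
\begin{proof}
Send the escort at $(0,0)$ around a rectangle that has three sides on the white boundary of the board. These four jumps shift the row or column forming the fourth side by one cell, in either direction. Only white tiles will enter or leave the boundary.

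We describe a \emph{right push} of unknown $i$. First slide each junction $j$ so that row $i$ of every floor meets the top tile of the stack if $A_{j+1,i}=1$, and the white tile just above it otherwise. The floors are identical, so the same displacement, of at most $h$ cells, serves all of them. Next shift row $i$ of every floor one cell to the right. Finally slide the junctions back.

Each strip receives a tile of the correct color and looks as before. Each stack of junction $j$ remains a stack, and its height changes by $A_{j,i}-A_{j+1,i}$. A \emph{left push} is the mirror image and makes the opposite change. A push takes at most $8(e+1)h+4R=12R$ jumps.

For each $i$, make $|x_i|$ pushes, to the right if $x_i>0$ and to the left otherwise. The heights stay between $1$ and $2K+1$, so every push is possible. The total change at junction $j$ is $b_j-b_{j+1}$, as required.
\qed
\end{proof}

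\begin{lemma}\label{l:breverse}
If the instance can be solved in at most $T$ jumps, then $Ax=b$ has an integer solution with $\|x\|_1\le nK$.
\end{lemma}
\begin{proof}
Some floor contains at most $T/R=nK$ horizontal jumps. They have at most $2nK$ ends, so the columns occupied by one of the $2nK+1$ repetitions of the system contain none of these ends. Each of the jumps either spans that repetition or misses it. Among those spanning it in row $i$, let $x_i$ be the number that slide tiles right minus the number that slide tiles left. Then $\|x\|_1\le nK$.

Consider a strip $j$ of the repetition, and divide it into $T+1$ pieces of width $2T+2$. Some piece contains no vertical jump. Draw a vertical cut through its middle. A tile that crosses the cut moves at most $T$ times in all, so it always lies in this piece and never changes rows. Thus a tile crossing in row $i$ of our floor is black exactly when $A_{j,i}=1$. The net number of the floor's black tiles that cross to the right is therefore $\sum_iA_{j,i}x_i$.

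No black tile can reach another floor. So the same net number is the decrease in the floor's black tiles left of the cut, which is $\sum_{j'=0}^{j-1}(b_{j'+1}-b_{j'})=b_j$. Hence $Ax=b$.
\qed
\end{proof}

By Lemmas~\ref{l:sis}, \ref{l:bforward}, and~\ref{l:breverse} and Remark~\ref{r:jumps}, the optimal makespan is at most $12KR$ for a satisfiable formula and exceeds $nKR/p$ otherwise. The ratio is $n/(12p)$, while $m\le n^{O(1)}$ with an absolute exponent. Any formula can be padded to have $n$ variables and $n$ clauses with $n$ large. This proves:

\begin{theorem}\label{t:binary}
There is a constant $\delta>0$ such that, for every fixed $p\ge1$, the optimal makespan of $p$-escort \bgsp with arbitrary goals on $m\times m$ boards is NP-hard to approximate within $m^\delta$.
\end{theorem}

\section{Conclusion and Discussions}
We have shown that one escort suffices to make the optimal makespan NP-hard to approximate, within any constant for labeled tiles and within a polynomial factor for two colors with arbitrary goals. In both reductions, the hard part of planning is choosing which long slides to share.

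Two quantitative questions remain. The running time of the reduction in Theorem~\ref{t:single} is a polynomial whose degree grows very quickly with $\Lambda$, and we have not proved NP-hardness of a logarithmic or polynomial factor for labeled tiles. We have also not optimized $\delta$ in Theorem~\ref{t:binary}, so the best approximation exponent for arbitrary goals is undetermined.

\newpage
\section*{Appendix}

\begin{proof}[of Lemma~\ref{l:cover}]
We reduce from label cover. An instance is a simple $\kappa$-regular bipartite graph with sides $\mathcal A,\mathcal B$ and edge set $\mathcal E$, with a map $\psi_e:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge. A labeling satisfies $e=ab$ if $\psi_e$ maps the label of $a$ to that of $b$. For every $\eta>0$ there are a constant $\kappa$ and alphabets of constant size for which it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied \cite{almss,raz,feige}. The usual statement has a biregular graph; replacing each vertex by as many twins as its degree makes it regular and preserves the value.

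Assume that $\Lambda$ is an integer. Set $c=2\Lambda$ and $h=8c$. Choose an even $r$ with $R=\binom r{r/2}>4ch2^h$, and then choose $\eta<1/(2R^2h^2)$.

\emph{Construction.} A tuple $\mathbf e=(a_ib_i)_{i\in[r]}\in\mathcal E^r$ has a left end $\mathbf a=(a_i)$, a right end $\mathbf b=(b_i)$, and a coordinatewise map $\psi_{\mathbf e}$. For $S\subseteq[r]$ of size $r/2$, let
\[
u(S,\mathbf e)=\bigl(S,(a_i)_{i\in S},(b_i)_{i\notin S}\bigr).
\]
These objects form $U$. The tuples $\mathbf e$ that give a fixed $u$ have $D=\kappa^{r/2}$ possible left ends and $D$ possible right ends, and each combination occurs once. Call these the $2D$ \emph{ends of $u$}. Every end occurs in boundedly many $u$. Greedy coloring therefore gives a coloring $\chi$ of $\mathcal A^r\cup\mathcal B^r$, with constantly many colors, in which the ends of each $u$ have distinct colors.

An interface is a pair consisting of a color and an element of the disjoint union $\Sigma_{\mathcal A}^r\sqcup\Sigma_{\mathcal B}^r$. The side $V$ consists of all $(\mathbf e,f)$ with $f:\Sigma_{\mathcal B}^r\to\{0,1\}$. This vertex is adjacent to $u(S,\mathbf e)$ for every $S$, and has the nonempty list
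\[
L_{\mathbf e,f}=\{(\chi(\mathbf a),\alpha):f(\psi_{\mathbf e}(\alpha))=0\}
\cup\{(\chi(\mathbf b),\beta):f(\beta)=1\}.
\]
The degrees and the number of interfaces are constants. We analyze the weighted cost
\[
\E_{v\in V}|C_v|+\frac1{2D}\,\E_{u\in U}|C_u|.
\]
With $\Phi=2^{|\Sigma_{\mathcal B}|^r}$, we have $|V|=\Phi|\mathcal E|^r$ and $|U|=R|\mathcal E|^r/D^2$. The weights on $V$ and $U$ are thus proportional to the constants $2R$ and $D\Phi$. Replacing each vertex by that many twins removes the weights, since all twins can adopt the smallest set used by any of them.

\emph{Completeness.} Given a satisfying labeling, associate with each end the interface consisting of its color and its tuple of labels. Give $(\mathbf e,f)$ the interfaces of the two ends of $\mathbf e$ that lie in its list. There is exactly one. Give each $u$ the interfaces of its $2D$ ends. This is a cover of weighted cost $2$.

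\emph{Soundness.} Suppose that a cover has weighted cost at most $c$. Let $J_S(\mathbf e)$ consist of the interfaces in $C_{u(S,\mathbf e)}$ of color $\chi(\mathbf a)$ or $\chi(\mathbf b)$. Because the ends of $u$ have distinct colors, $\E_{S,\mathbf e}|J_S(\mathbf e)|\le\E_u|C_u|/D$. By Markov's inequality, at least half of all $\mathbf e$ satisfy
\[
\E_f|C_{\mathbf e,f}|+\tfrac12\E_S|J_S(\mathbf e)|\le2c.
\]
Fix such an $\mathbf e$. At least $R/2$ sets $S$ have $|J_S(\mathbf e)|\le h$; call them \emph{small}. Call an interface \emph{popular} if it lies in $C_{\mathbf e,f}$ for at least a $2^{-h}/h$ fraction of the $f$. At most $2ch2^h<R/2$ interfaces are popular.

For small $S$, we claim that $J_S(\mathbf e)$ contains two popular interfaces of the form $(\chi(\mathbf a),\alpha)$ and $(\chi(\mathbf b),\psi_{\mathbf e}(\alpha))$. Otherwise, prescribing at most $h$ values of $f$, without conflict, keeps all popular members of $J_S(\mathbf e)$ out of $L_{\mathbf e,f}$. A fraction at least $2^{-h}$ of the $f$ obey the prescription. The unpopular members meet $C_{\mathbf e,f}$ for a fraction less than $2^{-h}$. Since $C_{u(S,\mathbf e)}\cap L_{\mathbf e,f}\subseteq J_S(\mathbf e)$, some edge is uncovered. This proves the claim.

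By pigeonhole, two distinct small sets $S,S'$ have the same $\alpha$. Some fixed pair $S,S'$ has this property for at least a $1/(2R^2)$ fraction of all $\mathbf e$. Choose $i\in S\setminus S'$, and fix the edges $e_j$, $j\ne i$, so that the fraction over $e_i$ is still this large.

Now $u(S,\mathbf e)$ and $\mathbf a$ depend only on $a_i$. Give $a_i$ the list of $i$th coordinates of the $\alpha\in\Sigma_{\mathcal A}^r$ with $(\chi(\mathbf a),\alpha)\in C_{u(S,\mathbf e)}$. Likewise, $u(S',\mathbf e)$ and $\mathbf b$ depend only on $b_i$, and define a list for $b_i$. For at least a $1/(2R^2)$ fraction of the edges, both lists have size at most $h$ and contain a satisfying pair. Choosing labels at random from the nonempty lists satisfies an expected fraction of at least $1/(2R^2h^2)>\eta$.

Thus the weighted optimum is at most $2$ in one case and exceeds $2\Lambda$ in the other.
\qed
\end{proof}

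\begin{proof}[of Lemma~\ref{l:sis}]
Set
\[
k=4n^2,\qquad D=4nk^2,\qquad h=2D+1,\qquad J=2h+2k,
\]
and choose a prime $q$ with $22n^2D<q\le44n^2D$. Both $D+2nJ$ and $9n^2D$ are less than $q/2$.

\emph{A system over $\F_q$.} An \emph{occurrence} $a$ is a literal in a clause. It asserts that variable $i_a\in[n]$ has value $\beta_a\in\{0,1\}$. Introduce unknowns $x_{a,\xi,w}$ for $\xi,w\in\F_q$, and put
\[
\nu_{a,\xi}(y)=\sum_{w:\ \beta_a+(\xi-i_a)w=y}x_{a,\xi,w}.
\]
Impose the following conditions, with the convention $0^0=1$.
\begin{enumerate}
\item[(i)] For each clause $C$ and each $\xi$, $\sum_{a\in C}\sum_y\nu_{a,\xi}(y)=1$.
\item[(ii)] For all $\xi,y$, the sum $\sum_{a\in C}\nu_{a,\xi}(y)$ is the same for every clause $C$.
\item[(iii)] For each $a$ and $0\le j\le J$, the function $\xi\mapsto\sum_wx_{a,\xi,w}w^j$ is a polynomial $\mu_{a,j}$ of degree at most $nj$.
\end{enumerate}
These amount to polynomially many linear equations with right-hand sides $0$ or $1$.

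Given a satisfying assignment, let $Q$ be the polynomial of degree less than $n$ whose value at $i$ is the value of variable $i$. Choose one true occurrence $a$ in each clause, and let $Q_a=(Q-\beta_a)/(X-i_a)$. Set $x_{a,\xi,Q_a(\xi)}=1$ for the chosen $a$ and all $\xi$, and set all other unknowns to $0$. This is a solution with $nq$ ones.

Conversely, suppose that a solution has at most $2n^2q$ nonzero entries. We show that the formula is satisfiable. Call $\xi$ \emph{good} if at most $k$ unknowns with middle index $\xi$ are nonzero. At least $q/2$ points are good. Let $S_{a,\xi}$ be the support of $\nu_{a,\xi}$.

On polynomials in $\F_q[X][Y]$ of $Y$-degree at most $J$, define an $\F_q[X]$-linear map by $\cL_a((Y-\beta_a)^j)=(X-i_a)^j\mu_{a,j}(X)$. Then $\deg\cL_a(Y^j)\le2nj$, and
\begin{gather}
\cL_a(F)(\xi)=\sum_y\nu_{a,\xi}(y)F(\xi,y),\label{e:eval}\\
(Y-\beta_a)^h\mid F\quad\Longrightarrow\quad(X-i_a)^h\mid\cL_a(F).\label{e:div}
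\end{gather}
Let $H_a=(\cL_a(Y^{j+j'}))_{0\le j,j'<k}$. Its entries have degree at most $4nk$, so determinants of order at most $k$ formed from such entries have degree at most $D$. For good $\xi$, the vectors $(1,y,\dots,y^{k-1})$ with $y\in S_{a,\xi}$ are independent. By \eqref{e:eval}, they form a basis of the row space of $H_a(\xi)$.

\emph{Contradictory occurrences have independent row spaces.} Suppose that $i_a=i_{a'}=i$, $\beta_a=0$, and $\beta_{a'}=1$. We claim that the row spaces of $H_a$ and $H_{a'}$ over $\F_q(X)$ meet only in $0$. If not, choose a basis among the rows of each matrix, and apply Cramer's rule to a minimal dependent subfamily of the two bases together. This gives $F,F'\in\F_q[X][Y]$, of $X$-degree at most $D$ and $Y$-degree less than $k$, such that
\begin{equation}\label{e:agree}
\cL_a(FY^j)=\cL_{a'}(F'Y^j)
\end{equation}
for all $j<k$, with both sides nonzero for some $j=j_0<k$.

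At a good $\xi$, the function $y\mapsto\nu_{a,\xi}(y)F(\xi,y)-\nu_{a',\xi}(y)F'(\xi,y)$ has support of size at most $k$, and its first $k$ moments vanish. So it is zero. For each $j\le J-k$, the two sides of \eqref{e:agree} therefore agree at all good points. Their degrees are at most $D+2nJ<q/2$, so \eqref{e:agree} holds for all these $j$.

Write $1=Y^hP_0(Y)+(Y-1)^hP_1(Y)$ with $\deg P_0,\deg P_1<h$. By \eqref{e:agree},
\[
\cL_a(FY^{j_0})=\cL_a\bigl(FY^{j_0}Y^hP_0\bigr)+\cL_{a'}\bigl(F'Y^{j_0}(Y-1)^hP_1\bigr).
\]
The right side is divisible by $(X-i)^h$, by \eqref{e:div}. The left side is nonzero and has degree at most $D+4nk<h$. This contradiction proves the claim.

\emph{Reading off an assignment.} For each contradictory pair, the matrix obtained by stacking $H_a$ on $H_{a'}$ has a nonzero minor of order $\operatorname{rank}H_a+\operatorname{rank}H_{a'}\le k$. There are at most $9n^2$ pairs, and each minor has at most $D$ roots. Choose a good $\xi$ that is a root of none. For each pair,
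\[
|S_{a,\xi}\cup S_{a',\xi}|\ge\operatorname{rank}H_a+\operatorname{rank}H_{a'}\ge|S_{a,\xi}|+|S_{a',\xi}|,
\]
so the two supports are disjoint. By (i) and (ii), there is a $y$ such that every clause has an occurrence $a$ with $y\in S_{a,\xi}$. No two of these occurrences are contradictory, so the formula is satisfiable.

\emph{Passing to a $0/1$ system over $\Z$.} Suppose that there are $e$ equations. Represent their coefficients in $\{0,\dots,q-1\}$, and add a term $qz_j$ to equation $j$, where $z_j$ is a new integer unknown. Let $W=(q+1)e$. Replace each entry of $x$ by $W$ copies and each $z_j$ by $q$ copies. Force the copies of an unknown to be equal by one extra unknown $y$ and the equations $y+\text{copy}=0$. A coefficient $c$ can now be written as a sum of $c$ distinct copies.

The resulting system has $0/1$ data, and the norm of a solution is $(W+1)\|x\|_1+(q+1)\|z\|_1$. For a satisfiable formula, we can take $\|x\|_1=nq$ and $|z_j|\le nq$, so the norm is at most $K=2(W+1)nq$. Otherwise every solution has norm greater than $(W+1)\,2n^2q=nK$.
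\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:batch}]
Let $r$ be the product of the loops of $\mathcal R$, and $c$ the product of the loops of $\mathcal C$. Loops of the same kind have disjoint supports. The cells moved by both $r$ and $c$ are the centers $P$ of the crossings in $\mathcal R\times\mathcal C$. For each of them, $c$ fixes $rP$.

Let $\tau=\prod_P(P\ \ rP)$. It agrees with $r$ on the support of $c$, so $rcr^{-1}=\tau c\tau$. Composing from right to left,
\[
rcr^{-1}c^{-1}=\tau\,(c\tau c^{-1})=\prod_P(P\ \ rP)(cP\ \ rP)=\prod_P(P\ \ rP\ \ cP).
\]
This applies $(1\,2\,3)$ at all crossings in $\mathcal R\times\mathcal C$ in $12(|\mathcal R|+|\mathcal C|)$ jumps. Replacing $r,c$ by their inverses applies $(1\,4\,5)$. These two cycles generate $A_5$, so every element of $A_5$ is a word of bounded length in them.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:reverse}]
Give the jumps that belong to bands the times $1,\dots,T$, in order, and suppose that $T<\frac12N\cdot\opt$. Asymptotic notation refers to $q\to\infty$, uniformly over graphs and plans, with $\Delta$ and $\sigma$ fixed. Since $\opt\le\sigma q$, all times lie in $[2^H]$, where $H=\lceil\log_2(N\sigma q)\rceil=\Theta(\log q)$. An \emph{interval} is a dyadic subinterval of $[2^H]$. It has \emph{level} $h$ if its length is $2^h$.

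A band is \emph{light} if at most $t$ jumps belong to it. It is \emph{active} in an interval $I$ if it is light and has a jump in $I$. For a vertex $g$ and a nonempty $P\subseteq\Omega$, let $\mu_g(I,P)$ be the fraction of $x\in P$ for which $(g,x)$ is active in $I$. This fraction cannot decrease as $I$ grows. A band is active in at most $t(H+1)$ intervals, so
\begin{equation}\label{e:mass}
\sum_I\mu_g(I,P)\le t(H+1).
\end{equation}

Let $\mathbf 1_s\in\Omega$ have ones in the coordinates $(s,1),\dots,(s,\sigma)$ and zeros elsewhere, and let $D_s=\Z_q\mathbf 1_s$. For $0\le w\le\sigma$, let $Z_{s,w}$ be the subgroup supported on $(s,1),\dots,(s,w)$; in particular, $Z_{s,0}=\{0\}$. Let $\mathcal Z$ be the family of all $D_s$ and $Z_{s,w}$. Put $\gamma=1/(4t)$ and $\epsilon=4\log_qH=o(1)$.

In Steps 1--3, fix an edge $uv$ and an index $s$, and write $G=G_{v,s}$. Choose $(x,y)$ uniformly subject to $x-y\in G$. An interval is \emph{shared} if both $(u,x)$ and $(v,y)$ are active in it.

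\medskip\noindent
\emph{Step 1. With probability $1-o(1)$, if both bands are light, then some shared interval $I$ has $\mu_u(I,x+D_s)<q^{-\gamma}$.}

The coordinate $y_0$ is uniform and independent of $x$. So the probability that $(u,x)$ is light and has a jump with an end in the columns of the block of $(v,y)$ is at most $2t/q$. The same holds with rows and columns exchanged. Call $(x,y)$ \emph{exceptional} if both bands are light, neither event occurs, and there is no interval as claimed. For such a pair, each jump of either band spans the other band's block or misses it.

Partition the pairs into orbits $\{(x+z\mathbf 1_s,y+z\mathbf 1_s):z\in\Z_q\}$. It suffices to show that each orbit has $o(q)$ exceptional pairs. Fix an orbit. Its row bands lie in one block, as do its column bands.

Call $I$ \emph{sparse} if $\mu_u(I,x+D_s)<q^{-\gamma}$. Single times are sparse, so the maximal sparse intervals partition $[2^H]$. Each part is the whole range or a child of an interval that is not sparse. By \eqref{e:mass}, there are $O(Hq^\gamma)$ parts.

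For an exceptional $z$, list the jumps of each of its two bands in time order. For each jump, record its part, whether it spans the other block, and, if so, its direction and its offset in the band. The number of possible records is $O((Hq^\gamma)^{2t})=O(H^{2t}\sqrt q)=o(q)$.

Suppose that two exceptional values $z\ne z'$ have the same record. Compare the crossing of row band $z$ and column band $z$ with the crossing of row band $z$ and column band $z'$. No part contains jumps of both row band $z$ and column band $z$, because it would be a shared sparse interval. The record therefore determines how row and column jumps interleave, and the two crossings undergo the same sequence of line shifts. At most $2t$ shifts occur, so the marked tiles stay inside their crossings and end with equal displacements.

However, adding $(z-z')\mathbf 1_s$ to $x-y$ destroys membership in $G_{v,s}$ and does not affect membership in $G_{v,s'}$ for $s'\ne s$. The two crossings thus have different values, a contradiction. Exceptional values therefore have distinct records, which completes Step 1.

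\medskip
Write $x^u=x$ and $x^v=y$. For a shared $I$ and $g\in\{u,v\}$, put
\[
\phi_g(I,Z)=-\log_q\mu_g(I,x^g+Z).
\]
This number is finite, and $\phi_g(I,\{0\})=0$.

\medskip\noindent
\emph{Step 2. With probability $1-o(1)$, for all shared $I$, all $g,g'\in\{u,v\}$, and all $Z,Z'\in\mathcal Z$,}
\begin{equation}\label{e:transfer}
Z\subseteq Z'+G\quad\Longrightarrow\quad\phi_g(I,Z)\le\phi_{g'}(I,Z')+\epsilon.
\end{equation}

There are constantly many choices of $g,g',Z,Z'$, so fix one. Let $P=x+Z'+G=y+Z'+G$.

First condition on the one of $x,y$ that is not $x^{g'}$. This fixes $P$ and leaves at most $t(H+1)$ intervals that can be shared. The set $x^{g'}+Z'$ is a uniformly random coset of $Z'$ in $P$. By Markov's inequality, with probability $1-O(1/H)$, all shared $I$ satisfy
\[
\mu_{g'}(I,x^{g'}+Z')\le H^2\mu_{g'}(I,P).
\]

Next condition on $P$ alone. The point $x^g$ is uniform in $P$, which is a union of cosets of $Z$. For any $I$ and $\zeta\ge0$, the probability that $(g,x^g)$ is active in $I$ while $\mu_g(I,x^g+Z)<\zeta$ is at most $\zeta$, as is seen by conditioning on the coset of $Z$. Take $\zeta=H^{-2}\mu_{g'}(I,P)$ and sum over $I$ using \eqref{e:mass}. With probability $1-O(1/H)$, all shared $I$ satisfy
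\[
\mu_g(I,x^g+Z)\ge H^{-2}\mu_{g'}(I,P).
\]
The two inequalities give \eqref{e:transfer}.

\medskip
We now label the jumps of all light bands, without reference to any edge. Let $\lambda=\gamma/(2\sigma+2)$, and assume $\epsilon<\lambda$. For each $w\in[\sigma]$, independently choose a uniform threshold $\theta_w\in[2w\lambda,(2w+1)\lambda]$. All jumps use the same thresholds.

Consider a jump of a light band $(g,x')$, and let $I_h$ be the interval of level $h$ containing its time. Let $\ell(Z,\theta)$ be the number of levels $h$ with $\mu_g(I_h,x'+Z)<q^{-\theta}$. By monotonicity, these are the levels $0,\dots,\ell(Z,\theta)-1$. The \emph{label} of the jump is $(s',w')$, where $s'$ is the least maximizer of $\ell(D_{s'},\gamma/2)$, and $w'$ is then the least maximizer in $[\sigma]$ of $\ell(Z_{s',w'},\theta_{w'})$.

\medskip\noindent
\emph{Step 3. With probability $1-o(1)$ over $x$, $y$, and the thresholds, if $(u,x)$ and $(v,y)$ are light, then they have jumps with a common label $(s,w)$, where $w\in L_v$.}

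Fix $x,y$ with both bands light and with the conclusions of Steps 1 and 2. Let $I^*$ be the interval from Step 1 and $h^*$ its level. Choose one jump of each band in $I^*$. For $h\ge h^*$, the two jumps have the same interval $I_h$, and it is shared.

For $s'\ne s$ we have $D_{s'}\subseteq G$, so \eqref{e:transfer} with $Z'=\{0\}$ gives $\phi_g(I^*,D_{s'})\le\epsilon<\gamma/2$. On the other hand, Step 1 and \eqref{e:transfer} give $\phi_g(I^*,D_s)>\gamma-\epsilon>\gamma/2$. Hence $\ell(D_s,\gamma/2)>h^*\ge\ell(D_{s'},\gamma/2)$ for both jumps, and both labels begin with $s$.

For either jump, write $\ell_w=\ell(Z_{s,w},\theta_w)$. Since $D_s\subseteq Z_{s,\sigma}$, we have $\phi_g(I^*,Z_{s,\sigma})>\gamma-\epsilon>\theta_\sigma$. So $\max_w\ell_w>h^*$. Let $w$ be the least maximizer, and suppose that $w\notin L_v$. Then $Z_{s,w}\subseteq Z_{s,w-1}+G$. At level $h=\ell_w-1\ge h^*$, \eqref{e:transfer} gives
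\[
\phi_g(I_h,Z_{s,w-1})>\theta_w-\epsilon.
\]
For $w=1$ this is impossible, as the left side is $0$. For $w>1$ the right side exceeds $\theta_{w-1}$, so $\ell_{w-1}\ge\ell_w$, contrary to the choice of $w$. Thus $w\in L_v$.

It remains to show that the two jumps almost always choose the same $w$. Replacing each $\ell_w$ by $\hat\ell_w=\max(\ell_w,h^*)$ does not change the least maximizer. Fix $w\ne w'$. For the jump at $g$, we have $\hat\ell_w>\hat\ell_{w'}$ exactly when $(\theta_w,\theta_{w'})$ lies in
\[
Q_g=\bigcup_{h^*\le h\le H}\{(\theta,\theta'):\theta<\phi_g(I_h,Z_{s,w}),\ \theta'\ge\phi_g(I_h,Z_{s,w'})\}.
\]
Each $Q_g$ is closed under motion in the direction $(-1,1)$. By \eqref{e:transfer}, translating either of $Q_u,Q_v$ by $(-\epsilon,\epsilon)$ puts it inside the other. On each line of slope $-1$, their symmetric difference therefore has horizontal length at most $\epsilon$. Its area in the $\lambda\times\lambda$ square of possible thresholds is at most $2\lambda\epsilon$. So with probability at least $1-2\sigma^2\epsilon/\lambda=1-o(1)$, the two jumps agree on all comparisons among the $\hat\ell_w$, and have the same label.

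\medskip\noindent
\emph{Step 4. Constructing a cover.}

For a light band $(g,x)$, let $C_g(x,s)$ be the set of $w$ such that one of its jumps has label $(s,w)$. For other bands, let $C_g(x,s)$ be empty. Step 3 concerns two random points, whereas a cover requires the same point at every vertex.

To pass to a single point, fix $uv$, $s$, the thresholds, and a coset $P$ of $G_{v,s}$. Say that $(x,y)$ \emph{fails} if both bands are light and $C_u(x,s)\cap C_v(y,s)\cap L_v=\emptyset$. Let $\beta$ be the probability of failure for independent uniform $x,y\in P$. Given $S,S'\subseteq[\sigma]$ with $S\cap S'\cap L_v=\emptyset$, let $\alpha$ be the fraction of $x\in P$ with $(u,x)$ light and $C_u(x,s)=S$. Define $\alpha'$ likewise for $v$ and $S'$. The fraction of points with both properties is at most $\min(\alpha,\alpha')\le\sqrt{\alpha\alpha'}\le\sqrt\beta$. So $(x,x)$ fails for at most a $4^\sigma\sqrt\beta$ fraction of $x\in P$. Averaged over $P$ and the thresholds, $\beta$ is $o(1)$ by Step 3. By Jensen's inequality, $(x,x)$ fails with probability $o(1)$.

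Finally, choose $x\in\Omega$, $s\in[\Delta]$, and the thresholds at random, and give each vertex $g$ the set $C_g(x,s)$. Repair each uncovered edge $uv$ by adding a member of $L_v$ at both ends. The result is a cover.

Let $T_{g,x}$ be the number of jumps belonging to $(g,x)$. If this band is light, then $\E_s|C_g(x,s)|\le T_{g,x}/\Delta$, because each jump has one label. If it is not light, repairing all edges at $g$ costs at most $2\Delta=t/\Delta<T_{g,x}/\Delta$. Any other edge needs repair only if $(x,x)$ fails for it. Using \eqref{e:edges},
\[
\opt\le\frac1{\Delta|\Omega|}\sum_{g,x}T_{g,x}+o(1)\,|E(\Gamma)|
\le\frac TN+o(1)\cdot\opt.
\]
For sufficiently large $q_0$, this contradicts $T<\frac12N\cdot\opt$.
\qed
\end{proof}
\end{document}
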